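# The Limits of Proximity Privacy for Multiple Numerical Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Tao and Xiao proved that a table with n tuples and one numerical sensitive attribute can be made (ε, m)-anonymous exactly when m ≤ ⌊n/w⌋. Here w is the largest number of sensitive values in an interval of length ε. They asked how their solutions extend to several sensitive attributes. We study this question when each attribute is protected by its own absolute ε-neighborhoods, and w is the maximum over the attributes.

Publishing the table as a single group always achieves m = ⌊n/(2w−1)⌋. We prove that this trivial bound is optimal in three senses.

1. With two attributes, for every w and every n ≥ 2w−1, some table admits no larger m.
2. With an absolute constant number of attributes, it is NP-hard to approximate the best m within any constant factor below 2.
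3. For each w ≥ 3, with a number of attributes depending only on w, it is NP-hard to distinguish tables that admit m = n/w from tables on which the single group is exactly optimal.

In both hardness results, m grows with the table.

**Keywords:** Privacy, Anonymization, (ε, m)-anonymity, Inapproximability

## 1. INTRODUCTION

A publisher who releases salaries must hide their approximate values as well as their exact ones. The principle of (ε, m)-anonymity [9] serves this purpose. The table is divided into groups, and at most a 1/m fraction of a group may lie within ε of any one member's value.

Unlike *l*-diversity, this principle can be violated by a whole table and yet satisfied by a partition of it. Careful grouping therefore increases the achievable protection. For one sensitive attribute, Li, Tao and Xiao [9] determined the best m and attained it by a round-robin assignment. Their m can be almost twice that of the undivided table. They left multiple sensitive attributes as an open direction.

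### 1.1 Motivation: A Second Sensitive Attribute

Consider 15 employees whose *Salary* and *Debt* are both sensitive, with ε = 2k. Table 1 lists five of them. The other ten have salary equal to debt, with values 6k, 7k, ..., 15k.

| Name | Salary | Debt | Within 2k of everyone listed below on |
|---|---|---|---|
| Ada | 3k | 1k | Salary |
| Ben | 1k | 4k | Debt |
| Cleo | 4k | 2k | Salary |
| Dev | 2k | 5k | Debt |
| Eve | 5k | 3k | |

**Table 1: Five tuples that defeat every grouping**

Each full column contains 1k, ..., 15k once. For either column alone, dealing the sorted tuples into three groups limits the risk to 1/5.

Now protect both columns. In any partition, the listed employees make up at least a third of some group. The topmost of them in that group is close to all the others on a single attribute, and so has risk at least 1/3. The undivided table already achieves 1/3.

### 1.2 Contributions

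Let m\* be the largest m achievable on all q sensitive attributes at once, under absolute neighborhoods. It always holds that

$$\lfloor n/(2w-1)\rfloor \le m^* \le \lfloor n/w\rfloor. \tag{1}$$

For q = 1, the upper bound is attained [9]. We prove the following.

- For q = 2, the lower bound is attained for all w and all n ≥ 2w−1, even when both columns are uniform (Theorem 1).
- For q = 2, computing m\* is NP-hard (Theorem 2). The fast feasibility test of [9] thus has no polynomial-time extension unless P = NP.
- For an absolute constant q, approximating m\* within any constant factor below 2 is NP-hard, even if tuples may be suppressed (Theorem 3). By (1), the single group achieves ⌊m\*/2⌋, so the factor is tight up to rounding.
- For each w ≥ 3 and some q = q(w), it is NP-hard to distinguish the two ends of (1) (Theorem 4).

Section 2 fixes the definitions, and Section 3 explains why earlier methods do not settle the problem. Section 4 determines the worst-case m\*. Sections 5 and 6 prove the hardness results. Section 7 reviews related work, and Section 8 concludes.

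## 2. FORMALIZATION

Let T be a table of n tuples with numerical sensitive attributes S₁, ..., S_q and radii ε = (ε₁, ..., ε_q). Tuples t and t′ are *i-close* if |t.S_i − t′.S_i| ≤ ε_i. In particular, each tuple is close to itself. A generalization is determined by a partition of T into nonempty *buckets*. The quasi-identifiers do not affect its feasibility, so we omit them. We write [k] = {1, ..., k}.

### 2.1 (ε, m)-Anonymity on Several Attributes

**DEFINITION 1.** For nonempty G ⊆ T, *crowd(G)* is the maximum, over t ∈ G and i ∈ [q], of the number of tuples of G that are i-close to t. A partition is **(ε, m)-anonymous** if crowd(G) ≤ |G|/m for every bucket G. The largest integer m admitting such a partition is m\*.

This is the absolute (ε, m)-anonymity of [9], imposed on every sensitive column.

**DEFINITION 2.** The **maxsize** w of T is the maximum, over i, of the number of tuples whose S_i-values lie in a closed interval of length ε_i. The **cost** of a partition is the sum of the crowds of its buckets.

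**LEMMA 1.** *An (ε, m)-anonymous partition has cost at most n/m. Moreover, (1) holds.*

PROOF. Summing crowd(G) ≤ |G|/m gives the first claim. Some w tuples are pairwise close on one attribute, so every partition has cost at least w. Finally, the neighborhood of a tuple on S_i is a union of two intervals of length ε_i, both containing that tuple. Hence crowd(T) ≤ 2w−1. □

### 2.2 Building Tables from Tests

**DEFINITION 3.** Fix an integer radius. A **test** assigns integer positions to some of the tuples. Two of them are *close in the test* if their positions differ by at most the radius.

**LEMMA 2.** *Suppose that every test in a collection shares tuples with at most D other tests. Then one can efficiently build a table with D+1 sensitive attributes such that each test appears, translated, within one attribute, and distinct tuples are close only as the tests prescribe.*

PROOF. Greedily color the tests with D+1 colors so that tests of one color are disjoint. Use one attribute per color. Translate the tests of that color far apart, and give every remaining tuple an isolated value. □

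Adding attributes whose values are all isolated changes nothing. Our lower bounds for q attributes therefore also hold for more than q.

## 3. INADEQUACY OF THE EXISTING METHODS

**Round-robin assignment [9].** This method relies on one sorted order, in which tuples that are w places apart are never close. A second attribute may order the tuples differently, as in Table 1.

**Extensions of proximity privacy [10, 17].** Wang and Liu [17] treat a general notion of proximity and give criteria for its satisfiability. Liu, Shen and Sang [10] combine clustering and bucketization for several numerical attributes. To our knowledge, these works determine neither the worst-case value nor the approximability of m\*.

**Hardness of graph coloring [1, 2, 12, 18].** Buckets of crowd 1 are the classes of a proper coloring of the closeness graph. Such colorings are hard to find even with many spare colors. However, a publisher may also use a few large buckets with large crowds, or mix buckets of different kinds. This freedom is why the gap in (1) is only about 2, however large the chromatic number is. A lower bound must exclude every such mixture.

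## 4. ACHIEVABLE RANGE OF m

**THEOREM 1.** *For every w ≥ 1 and n ≥ 2w−1, there is a table with two sensitive attributes and maxsize w such that m\* = ⌊n/(2w−1)⌋. Both columns are permutations of [n].*

PROOF. Set ε₁ = ε₂ = w−1. Create 2w−1 *special* tuples, with sensitive values

$$a_j=(w+j,\; j+1)\quad(0\le j<w),\qquad b_j=(j,\; w+j)\quad(1\le j<w).$$

Add the tuples (i, i) for 2w ≤ i ≤ n. Both columns are permutations of [n], so the maxsize is w.

Order the special tuples as a₀, b₁, a₁, ..., b_{w−1}, a_{w−1}.

- The tuple a_j is 1-close to every a_l, and to every b_l with l > j.
- The tuple b_j is 2-close to every b_l, and to every a_l with l ≥ j.

Thus each special tuple is close, on one attribute, to all later special tuples. If a bucket has s ≥ 1 special tuples, the earliest of them shows that its crowd is at least s. Every partition therefore has cost at least 2w−1, and Lemma 1 completes the proof. □

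A single group has little utility. For two attributes and large w, nearly the same m is available with small groups.

**LEMMA 3.** *Let q = 2 and w ≥ 2. For an integer s ≥ 1, put c = ⌈(w−1)/s⌉. Then T has a partition into c buckets, each of size ⌊n/c⌋ or ⌈n/c⌉ and of crowd at most 2s+1.*

PROOF. Sort T on each attribute, and cut each order into runs of c tuples, the last possibly shorter. Regard each tuple as an edge joining its two runs. By König's edge-coloring theorem, this bipartite multigraph has a proper edge coloring with c colors. Take the colors as buckets.

Each bucket has one tuple in every full run and at most one in a shorter run, which gives the sizes. Close tuples are at most w−1 ≤ sc places apart. Hence each neighborhood meets at most 2s+1 runs. □

When w is much larger than s, this gives m ≈ n/((2+1/s)w) with groups of size O(sm).

## 5. HARDNESS OF APPROXIMATING m

### 5.1 Two Attributes

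We begin with a routine reduction from coloring.

**THEOREM 2.** *For tables with two sensitive attributes and maxsize 3, it is NP-hard to distinguish m\* = n/3 from m\* ≤ n/4.*

PROOF. We reduce from graph 3-colorability, using radius 2. For a vertex v of degree d, create a chain of 3(d+3) tuples at consecutive S₁-positions, far from all other chains. Assign the positions 1, 4, ..., 3d−2 of the chain to the edges at v. The two tuples assigned to an edge share an S₂-value. No other distinct tuples are 2-close.

Given a proper coloring χ, put position p of v's chain in bucket χ(v)+p mod 3. The three buckets have equal sizes and crowd 1, so m\* = n/3.

Conversely, consider a partition of cost at most 3. It has at least two buckets, since crowd(T) = 5.

Suppose it has exactly two. One has crowd 1, and the other has crowd at most 2. The first then contains exactly one of any three consecutive positions in a chain. It contains some p ∈ {3, 4, 5}, so p−2, p−1 and p+1 lie in the second. All three are close to p−1, a contradiction.

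Hence there are three buckets of crowd 1. They repeat with period 3 along each chain, so the buckets of the first positions properly color the graph. For a graph that is not 3-colorable, Lemma 1 gives m\* ≤ n/4. □

### 5.2 A Tight Bound for a Fixed Number of Attributes

**THEOREM 3.** *There is an absolute constant q₀ with the following property. For every δ > 0 there is a w such that, for tables with q₀ sensitive attributes and maxsize w, it is NP-hard to distinguish these cases:*

*(a) m\* = n/w;*

*(b) every nonempty G ⊆ T has |G|/crowd(G) ≤ (1+δ)n/(2w).*

Case (b) covers all subsets of T, so suppressing tuples does not help.

We use three known results.

- **Gap 3-coloring [3].** For some γ > 0, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a γ fraction of the edges monochromatic.
- **Parallel repetition [16].** If a two-prover one-round game has value at most 1−η, its r-fold repetition has value at most 2^{−αr}. Here α > 0 depends only on η > 0 and the sizes of the answer sets.
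- **Expanders [6, 15].** Let θ = 1/1000. There is a constant d such that, for every M, some graph on M vertices with maximum degree at most d has an edge between any two disjoint sets of at least θM vertices.

**The labeling problem.** We use the repeated coloring game of Feige et al. [3]. Let R be a 5-regular graph, and let r ≥ 5 be a constant.

A *node* U is an r-tuple of edges of R. A *label* of U gives, separately for each of these edges, two distinct colors from [3] to its ends. Each node has w = 6^r labels.

An *arc* is a triple a = (U, V, U′), where V is an r-tuple of vertices and V_i is an end of both U_i and U′_i. Its *reverse* is ā = (U′, V, U). Each node has M = 10^r outgoing arcs. A fraction 5^{−r} ≤ θ of them are *loops*, meaning U′ = U.

For a label λ of U, let π_a(λ) be the sequence of colors that it gives to V, encoded as a number in [3^r]. Each value of π_a has 2^r preimages. Labels λ of U and μ of U′ *satisfy* a if π_a(λ) = π_ā(μ). Three properties are needed.

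**(L1)** If R is 3-colorable, there are w labelings that satisfy all arcs and together use each label of each node once. To obtain them, permute the three colors independently in each of the r coordinates.

**(L2)** In the negative case of gap 3-coloring, no labeling satisfies more than a 2^{−αr} fraction of the arcs, for an absolute constant α > 0. To see this, consider the game in which one prover properly colors a random edge, the other colors a random end of it, and they must agree. Its value is at most 1−γ/2. A labeling gives a strategy for the repeated game: the second prover, given V, answers from a uniformly random U′ incident to V. The winning probability is the fraction of satisfied arcs.

**(L3)** A set X containing a fraction p of the nodes contains both ends of at least a p² fraction of the arcs. Indeed, U and U′ are independent and identically distributed given V. The fraction is therefore E_V[Pr(U ∈ X | V)²] ≥ p².

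**The table.** For each arc a leaving U, create a *site*, also called a, consisting of five *blocks*. Each block has one tuple for each label of U. Let N = n/w be the total number of blocks.

Place an expander on the M sites of each node, as in the degree reduction of [14]. Since M is constant, it can be found by exhaustive search. A site is *near* a if it equals a or is adjacent to a.

Number the labels of each node 1, ..., w. The radius is w−1, and there are two kinds of tests.

- **Copy tests.** Take every ordered triple (A, B, C) of distinct blocks lying in one site or in two adjacent sites. Put their tuples with label ℓ at positions ℓ, w+ℓ and 2w+ℓ, respectively.
- **Agreement tests.** Take every non-loop arc a, every block A in a site near a, and every block B in a site near ā. Put A's tuple with label λ at π_a(λ), and B's tuple with label μ at w+π_ā(μ).

The reverse arc supplies the agreement test with A and B exchanged. Such a pair of tests plays the role of the two columns in Theorem 1.

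Each test involves at most three blocks, and each block is in O(d²) tests. Lemma 2 yields a table with q₀ attributes, where q₀ does not depend on r or R.

The maxsize is w. In a copy test, the positions are distinct consecutive integers. In an agreement test, an interval of length w−1 contains at most one of the positions c and w+c for each c ∈ [3^r], and each position holds 2^r tuples.

**Analysis of a bucket.** Fix a nonempty G ⊆ T with crowd g. The *list* Λ_B of a block B is the set of labels of the tuples in G ∩ B. Its *excess* is y_B = |Λ_B| − g/2. A block is *heavy* if y_B > 0, which implies y_B ≥ 1/2. A site is *active* if it has at least three heavy blocks. The excess of a site is the sum of the excesses of its blocks.

**LEMMA 4.** *(i) If the three blocks of a copy test are heavy, then g is odd and they have the same list, of size (g+1)/2.*

*(ii) Every site has excess at most 5/2. An inactive site has excess at most −1/2 if g is odd, and at most 0 if g is even.*

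*(iii) If both blocks of an agreement test for a are heavy, then their lists contain labels that satisfy a.*

PROOF. (i) Let ℓ ∈ Λ_B. In the test (A, B, C), the tuple of B with label ℓ is close to all of B, to the labels above ℓ in A, and to the labels below ℓ in C. At most g of these tuples are in G. Adding the corresponding inequality for (C, B, A) gives

$$y_A+2y_B+y_C\le \mathbf 1[\ell\in\Lambda_A]+\mathbf 1[\ell\in\Lambda_C]\qquad\text{for every }\ell\in\Lambda_B. \tag{2}$$

If all three blocks are heavy, the left side is at least 2. Hence each excess equals 1/2, and Λ_B ⊆ Λ_A ∩ Λ_C. The three lists have equal sizes, so they coincide.

(ii) In an active site, every heavy block has excess 1/2 by (i). The site thus has excess at most 5/2.

Next, any two blocks A, B of a site satisfy y_A + y_B ≤ 1. This is clear if both lists are empty. Otherwise, let ℓ be the smallest label in Λ_A ∪ Λ_B, and assume by symmetry that ℓ ∈ Λ_B. In a test (A, B, C), the tuple of B with label ℓ is close to all of G ∩ (A ∪ B), except possibly the tuple of A with label ℓ. So |Λ_A| + |Λ_B| ≤ g+1.

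Now let y₁ ≥ ... ≥ y₅ be the excesses in an inactive site. Then y₁+y₂ ≤ 1 and y₃ ≤ 0.

- If g is odd, then y₃, y₄, y₅ ≤ −1/2, and the sum is at most −1/2.
- If g is even, all excesses are integers. A positive sum would require y₁ ≥ 1 and y₃ = y₄ = y₅ = 0. Apply (2) with block 1 between blocks 3 and 4. It gives Λ₁ ⊆ Λ₃, contradicting y₁ > y₃.

(iii) Let c_A = min π_a(Λ_A) and c_B = min π_ā(Λ_B). If c_B < c_A, a tuple of G ∩ B at position w+c_B is close to all of G ∩ (A ∪ B). This set has more than g tuples, a contradiction. The test for ā excludes c_A < c_B in the same way. Hence c_A = c_B. □

PROOF OF THEOREM 3. Choose r ≥ 5 with 2^{αr} ≥ 300/δ².

Suppose R is 3-colorable. Each labeling in (L1) defines a bucket with one tuple from every block. In any test, two tuples of such a bucket are at distance w or 2w. We obtain w buckets of size N and crowd 1, which proves (a).

Now consider the negative case, and let G have crowd g. The total excess is |G| − Ng/2. If it is not positive, (b) holds for G. Otherwise, Lemma 4 shows that g is odd. It also shows that the fraction p of active sites satisfies 5p/2 − (1−p)/2 > 0, so p > 1/6.

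Call a node *good* if at least M/12 of its sites are active. At least 1/12 of the nodes are good.

The active sites of a good node U have a connected component K_U of size at least θM in the expander. Otherwise, since M/12 ≥ 3θM, the components could be divided into two sets of at least θM sites with no edge between them. By Lemma 4(i), all heavy blocks in K_U share one list Λ_U, of size at most g. By expansion, fewer than θM sites of U are near no site of K_U.

By (L3), at least 1/144 of the arcs a = (U, V, U′) have two good ends. Discard the loops, the arcs for which a is near no site of K_U, and those for which ā is near no site of K_{U′}. The remaining fraction of all arcs is at least 1/144 − 3θ > 1/300. By Lemma 4(iii), each remaining arc is satisfied by some pair in Λ_U × Λ_{U′}.

Label each good node U independently and uniformly from Λ_U, and label the other nodes arbitrarily. The expected fraction of satisfied arcs is at least 1/(300g²). By (L2) and the choice of r, we have g ≥ 1/δ. Finally, Lemma 4(ii) gives

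$$|G|\le N(g+1)/2\le(1+\delta)Ng/2,$$

which proves (b). □

## 6. HARDNESS OF BEATING THE SINGLE GROUP

Theorem 3 leaves a small gap above the lower bound of (1), and it needs a large w. We now remove both restrictions, at the price of letting q depend on w.

**THEOREM 4.** *For every w ≥ 3 there is a q such that, for tables with q sensitive attributes and maxsize w, it is NP-hard to distinguish m\* = n/w from m\* = ⌊n/(2w−1)⌋.*

The proof decodes a truth assignment from any partition of cost at most 2w−2. Square grids encode the variables, and cubes encode the clauses.

### 6.1 Covers of a Grid

Two elements of the grid [w]², or of the cube [w]³, are *disjoint* if they differ in every coordinate. Let ν(F) be the largest number of pairwise disjoint elements of F.

**DEFINITION 4.** A **cover** of the grid or cube is a family of sets F_j whose union is the whole space, together with integer *capacities* h_j ≥ 1 such that

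$$\nu(F_j)\le h_j\quad\text{for all }j,\qquad \sum_j(2h_j-1)\le 2w-2. \tag{3}$$

The sets may overlap or be empty. A set of capacity 1 is *simple*.

A *line* of the grid is a row or a column. A *line system* of a grid cover chooses, for each j, at most h_j lines whose union contains F_j. One exists by König's matching theorem.

A line system includes all rows or all columns, because a missing row and a missing column would meet in an uncovered cell. It cannot include both, because Σh_j < 2w. Accordingly, it has *row direction* or *column direction*.

**LEMMA 5.** *All line systems of a grid cover have the same direction.*

PROOF. Transform one system into another, changing the lines of one index j at a time. If a step changes the direction, the systems before and after it together contain all 2w lines. But by (3), they contain at most h_j + Σ_i h_i ≤ 1 + Σ_i(2h_i−1) ≤ 2w−1 lines. □

We may therefore speak of the direction of a cover. Enlarging its sets within the same capacities preserves the direction, since a line system of the larger cover also serves the smaller one.

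### 6.2 Covers of a Cube

A *plane* of the cube consists of the points with a given value in a given coordinate. A *cross* consists of the points that agree with a given center in at least two coordinates. The next fact is known (see [5] for a much more general result), and we include its short proof.

**LEMMA 6.** *A set F ⊆ [w]³ with ν(F) ≤ 1 lies in a plane, or lies in a cross, or has at most four points with at most two in any plane.*

PROOF. Assume F lies in no plane. Suppose first that two of its points share two coordinates, say (x, y, z) and (x, y, z′). Then every point of F has first coordinate x or second coordinate y. Some points have only the first property, and some have only the second. Any two points of these opposite kinds share their third coordinate. So all of them have the same third coordinate z₀, and F lies in the cross centered at (x, y, z₀).

Otherwise, any two points of F share exactly one coordinate. If a plane held three of them, a point of F outside it could agree with at most two of the three. Thus each plane holds at most two. The three planes through a point of F cover F, so |F| ≤ 4. □

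An *i-slice* is specified by a bijection between the values of the two coordinates other than i. It consists of the points whose values in those coordinates are matched. It is a grid, with the values of coordinate i as rows and the matched pairs as columns.

Disjointness in a slice agrees with disjointness in the cube. A cover of the cube thus induces a cover, and a direction, on each slice. We say that a slice *follows* coordinate i if it is an i-slice with row direction, or an s-slice with column direction for some s ≠ i.

**LEMMA 7.** *For every cover of [w]³ with w ≥ 3, all slices follow one common coordinate.*

PROOF. We use induction on w and, for fixed w, on Σ(h_j−1).

**Step 1: All sets are simple.** For each set that lies in a plane, choose one such plane. Suppose the chosen planes include all w planes of some coordinate i. A plane meets a slice in one line, so every slice has a line system that includes the lines of these planes. Hence all slices follow i.

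Otherwise, the points outside the chosen planes form a box with sides 1 ≤ a ≤ b ≤ c ≤ w. At least 3w−a−b−c sets lie in planes. The box is covered by the remaining s sets, where

$$s\le a+b+c-w-2\le a+b-2. \tag{4}$$

We show that this is impossible.

If a = 1, the box is a b × c array. By Lemma 6, each remaining set meets it within the union of one row and one column. Since s < b ≤ c, some cell is uncovered.

If a ≥ 2, each remaining set has at most a+b+c−2 points in the box. Hence abc ≤ s(a+b+c−2). Now

$$abc-(a+b-2)(a+b+c-2)=(c-b)\big((a-1)(b-1)+1\big)+(a-2)\big((b-1)(b-2)-a\big).$$

The right side is positive unless a = 2 and b = c, or a = b = c = 3. In both exceptions, the counting inequality forces s = a+b−2, and (4) then gives c = w.

- If a = 2 and b = c = w, then w sets must tile the box with 2w > 4 points each. Within the box, they are therefore full crosses with centers in the box. Two of the w ≥ 3 centers agree on the side of length 2. Their crosses overlap in the box, a contradiction.
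- If a = b = c = w = 3, all four sets lie in crosses, since 3·7+4 < 27. Some plane contains at most one of the four centers. At most 5+3 of its nine points are covered, a contradiction.

**Step 2: Normalization.** From now on, some capacity is at least 2. Suppose that h_j ≥ 2 and ν(F_j ∖ P) < h_j for some plane P. Replace F_j by two sets: P with capacity 1, and F_j ∖ P with capacity h_j−1. Condition (3) still holds, and Σ(h_j−1) decreases. On any slice, a line system of the new cover gives one of the old cover, so the directions are unchanged. The induction hypothesis applies. We may thus assume:

> (∗) If h_j ≥ 2, then F_j has h_j pairwise disjoint points outside any given plane.

This excludes w = 3. In that case, (3) allows only one set F₁ of capacity 2 and at most one simple set F₂. The cube splits into nine triples of pairwise disjoint points, and F₂ must meet each triple. By Lemma 6, F₂ is a full plane. Then F₁ contains the two parallel planes. It contains nothing else, since ν(F₁) ≤ 2, and this contradicts (∗). Hence w ≥ 4.

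Let Z be the union of the sets of capacity at least 2.

**Step 3: Slices through a point of Z.** Let p ∈ F_j with h_j ≥ 2. Delete the three planes through p, and lower h_j by one. This leaves a cover of a cube of side w−1. By induction, all its slices follow some coordinate i(p).

Take a line system of a slice through p. One of its lines for F_j passes through p. Deleting the row and column of p therefore gives a line system of a slice of the smaller cube, with the same direction. So every slice through p follows i(p).

**Step 4: The coordinate i(p) is constant on Z.** If two points of Z lie in a common s-slice, then i equals s at both or at neither. Disjoint points lie in a common s-slice for every s, so they have the same i.

Let p, p′ ∈ Z be disjoint. Suppose that z ∈ Z differs from both in some one coordinate. We claim that i(z) = i(p). This is clear if z is disjoint from p or p′. Otherwise, z agrees with p in exactly one coordinate s, and with p′ in exactly one coordinate s′ ≠ s. Then z shares an s-slice with p and an s′-slice with p′. Since i(p) = i(p′) and there are only three coordinates, the claim follows.

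Now fix a disjoint pair p, p′ ∈ Z, which exists by (∗), and let z ∈ Z be arbitrary. If the claim does not apply, z shares its first coordinate with one of the pair, say p. By (∗), some disjoint pair u, u′ ∈ Z avoids that plane. Applying the claim to u, u′ gives i(z) = i(u) = i(p).

**Step 5: Slices that miss Z.** Let Γ be an s-slice that misses Z. Exchanging the partners in two matched pairs gives an s-slice Γ′ that meets Z. It suffices to show that Γ and Γ′ have the same direction.

Their intersection Q is a w × (w−2) array covered by the simple sets. By (3), there are at most 2w−5 simple sets. Choose for each of them at most one line containing its part in Q. The chosen lines include all w rows or all w−2 columns of Q, but not both. Changing one choice cannot switch these alternatives, since (2w−5)+1 < 2w−2. So the alternative does not depend on the choices.

Any line system of Γ or Γ′ induces such choices. Under the first alternative, it has all the rows. Under the second, it has at least w−2 columns. Since some capacity is at least 2, it has at most Σh_j ≤ 2w−3 lines, and so it cannot also have all the rows. Thus Γ and Γ′ have the same direction. □

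### 6.3 The Reduction

PROOF OF THEOREM 4. We reduce from the following NP-complete problem, a restatement of restricted exact cover by 3-sets [4]. Each clause contains three distinct unnegated variables, and each variable occurs in three clauses. The task is to make exactly one variable true in every clause.

**The graph.** Take one copy of [w]³ for each clause (v₁, v₂, v₃). The *port* of v_i in this cube is the i-slice of the identity bijection. Its cell (x, y) is the point with x in coordinate i and y in the other two.

Let H be the graph on the points of all the cubes, with two kinds of edges:

- between disjoint points of one cube;
- between points in ports of the same variable whose cells are disjoint.

The degree of H is bounded in terms of w.

**The table.** Replace each vertex by 2w−1 tuples, called its *twins*. Use radius 1. For every clique u₁, ..., u_s of H with s ≤ w, in every order, create all tests of the following form. One twin of u₁ is at position 0. For each l ≥ 2, two distinct twins of u_l are at positions −1 and +1.

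By Lemma 2, a number of attributes depending only on w suffices. An interval of length 1 holds at most s tuples of such a test, and H has cliques of size w. So the maxsize is w. Distinct close tuples always belong to adjacent vertices.

**Satisfiable instances.** Color each point by its coordinate at the true variable of its clause. The cell (x, y) of a port of v gets color x if v is true, and color y otherwise. This is a proper w-coloring of H with classes of equal size. Grouping the twins by color gives w equal buckets of crowd 1, so m\* = n/w.

**Unsatisfiable instances.** Suppose that some partition has cost at most 2w−2. Let g_j be the crowd of bucket j, and set h_j = ⌈g_j/2⌉. Then Σ(2h_j−1) ≤ 2w−2 and h_j ≤ w−1.

There are at most 2w−2 buckets, so every vertex has two twins in a common bucket j. Color the vertex with one such j. A clique of h_j+1 vertices of color j would give a test in which 2h_j+1 > g_j tuples of bucket j are close to one of them. Hence no such clique exists, and the color classes form a cover of every cube.

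For a variable v, let F_j be the set of cells that have color j in at least one port of v. Pairwise disjoint cells of F_j give a clique of color j, so these sets form a grid cover. This cover enlarges the cover of each port of v. All ports of v therefore have the same direction.

Declare v true if this is the row direction. By Lemma 7, exactly one variable of each clause is true, a contradiction. So every partition has cost at least 2w−1, and Lemma 1 gives m\* = ⌊n/(2w−1)⌋. □

## 7. RELATED WORK

Most complexity results on anonymization concern information loss. Examples include k-anonymity [11], *l*-diversity [8, 19] and t-closeness [7]. These principles are preserved under merging groups, so feasibility is decided by inspecting the whole table. Our results concern feasibility itself, and they depend on the failure of monotonicity observed in [9].

The closest technical predecessor of Section 6 is the theorem of Brakensiek and Guruswami [2] that coloring a w-colorable graph with 2w−2 colors is NP-hard. We borrow their approach of decoding a coordinate from a coloring of a power of a clique. Step 1 of Lemma 7 is the case of proper colorings, which they analyzed. Lemma 5 and Steps 2–5 extend the decoding to classes that may contain cliques, where a class of clique number h is charged 2h−1.

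Later work raised the number of colors for proper colorings [1, 18], and a recent preprint [12] reaches every constant. Under our charge, the total 2w−2 cannot be raised, because a single class costs at most 2w−1. Colorings with bounded degree inside each class are surveyed in [13].

In Section 5.2, the labeling problem comes from [3], and the use of expanders follows [14]. The copy and agreement tests are what allow the number of attributes to stay fixed as the ratio approaches 2.

## 8. CONCLUSIONS

With one sensitive attribute, grouping can almost double the achievable m, and the best m is easy to compute. Under absolute neighborhoods, a second attribute removes this gain entirely in the worst case. With a sufficiently large constant number of attributes, even tables that permit the full gain are NP-hard to distinguish from tables that permit almost none.

Several questions remain. Our constant q₀ is large, and for two attributes we only place the best approximation ratio between 4/3 and 2, up to rounding. In our hard instances m grows with n, so the complexity for fixed m and q is open. We have also not determined the exact thresholds for relative neighborhoods.
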